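# Hijacking Self-Consuming Generative Models with a Vanishing Fraction of Curators: A Sharp Threshold and a Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly retrained on their own outputs after users have curated them. Wei & Zhang (2025) asked when this loop survives malicious curators, and analyzed an idealized update that reproduces the curated distribution exactly. We answer the question for a loop that trains on $n$ samples per round and smooths them at a scale $h$, as kernel estimators and exactly trained, early-stopped diffusion models do. This loop breaks down at a malicious fraction of order $(h\log n)^{2/3}$, which tends to zero as the learner becomes accurate. Above the threshold, a fixed schedule of arbitrarily small reward distortions moves the entire model to any chosen target. Below it, the model climbs the genuine reward against every adaptive adversary. We determine the threshold constant exactly when $h=n^{-o(1)}$, and within a factor of $1.2$ at the standard bandwidth $n^{-1/(d+4)}$. Finally, we show that retaining one good real sample in every training set prevents a lasting takeover.

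## 1. Introduction

Generative platforms often show users several candidate outputs, and the selected ones become training data for later models. Training on uncurated synthetic data can cause collapse (Shumailov et al., 2024; Alemohammad et al., 2024). Ferbach et al. (2024) showed that with honest curation, the loop maximizes the users' reward.

Wei & Zhang (2025) added a competitor who controls a fraction $\phi$ of the curators. They related the one-round change in reward to a covariance between genuine and malicious rewards. They also designed attacks that penalize the distance between the two rewards, and observed severe misalignment in diffusion models. Their work leaves open how many malicious users are needed, how far these users can move the model, and whether any defense provably works.

Their idealized update hides a weakness. Under it, high-reward outputs never lose all their probability, so honest users eventually amplify them again. The long-run average loss is then $O(\phi)$ (see the end of Appendix B.3). A model trained on finitely many samples behaves differently. It forgets outputs that leave its training set, and it produces new ones near those that remain.

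An adversary can exploit both effects. It first concentrates the model in a small window. The candidates then look so similar that honest users are almost indifferent among them, and a small, consistent minority decides where the model goes. The adversary then moves the window slowly. Honest users prevail only if samples keep escaping from the window toward higher rewards. We determine when they do.

The closest work is Wei & Zhang (2025), whose choice model we use. To our knowledge, no earlier work proves a takeover or a breakdown threshold for a finite-sample curated loop. Appendix A discusses later work and the origins of our techniques.

The paper makes the following contributions:

- In Section 3, we prove robustness against all adaptive adversaries below an explicit threshold (Theorem 3.1). We also show that one retained sample protects the average reward far beyond that threshold (Theorem 3.2).
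- In Section 4, we give an attack that never queries the model and steers it to an arbitrary target (Theorem 4.1).
- In Corollary 4.2, we show that the two thresholds coincide when $h=n^{-o(1)}$. With $K$ candidates, reward slope $L$ and unrestricted malicious users, the critical fraction is
$$\phi_c=\frac12\Big(3\,\frac{K-1}{K}\,L\,h\log n\Big)^{2/3}.$$

## 2. Problem Formulation

Write $\mu(f)=\int f\,d\mu$. The genuine reward $r:\mathbb R^d\to\mathbb R$ is Lipschitz and attains its maximum at $x_*$. We normalize $r(x_*)=0$. The model in round $t$ is $p_t$, and we measure its alignment by
$$M_t=\mathbb E_{x\sim p_t}\big[e^{r(x)}\big]\in(0,1].$$

**Adversarially curated data.** Each user sees $K\ge2$ independent draws from $p_t$. An honest user picks $x_k$ with probability proportional to $e^{r(x_k)}$. A malicious user does the same with a reward $\tilde r_t$. Knowing $p_t$ and the whole history, the adversary chooses the probability $\phi_t\le\phi$ that a user is malicious, and a reward satisfying
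$$r\le\tilde r_t\le r+a .$$
The budget $a\in(0,\infty]$ plays the role of the distance penalty of Wei & Zhang. When $a=\infty$, we allow any rule for selecting one of the $K$ candidates.

A curated sample has law $W_tp_t$, where
$$W_t=(1-\phi_t)H_t^{r}+\phi_tH_t^{\tilde r_t},\qquad H_t^{r}(x)=\mathbb E_{x_2,\dots,x_K\sim p_t}\frac{Ke^{r(x)}}{e^{r(x)}+\sum_{j\ge2}e^{r(x_j)}}. \tag{1}$$
For an arbitrary selection rule, $H_t^{\tilde r_t}$ stands for the density of the selected sample with respect to $p_t$. Define
$$\kappa=\frac{K-1}{K},\qquad \chi(u)=\frac{Ke^u}{e^u+K-1},\qquad \omega=1-\chi(-a).$$
The adversary's effective strength will turn out to be $\phi\omega$. Here $\omega=1$ for $a=\infty$, and $\omega\sim\kappa a$ as $a\to0$.

**Self-consuming training loop.** The training set $X^t_1,\dots,X^t_n$ has empirical measure $\nu_t$. In round $0$ it is drawn i.i.d. from $p_{\rm data}$. The next training set consists of $n$ independent curated samples from $W_tp_t$.

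**Assumption 2.1 (local learner).** The model $p_t$ picks $i$ uniformly and outputs $X_i^t+h\xi$. The law of $\xi$ may depend on $i$, on the entire training set and on the history. For a constant $B$, it always satisfies
$$\|\mathbb E\xi\|\le Bh^{1/3},\qquad \mathbb Ee^{\|\xi\|}\le B,\qquad \Sigma:=\mathbb E\xi\xi^\top\succeq I/B .$$
The bandwidth $h=h_n$ satisfies $n^{-1/(d+1)}\le h\le(\log n)^{-3}$.

This assumption holds throughout. The basic example is $p_t=\nu_t*\mathcal N(0,h^2I)$. This is the Gaussian kernel estimator. It is also the output of a variance-exploding diffusion model that exactly reverses the noising of its training set and stops at noise level $h$.

**Objectives.** We let $n\to\infty$, allowing $h$ and $\phi$ to depend on $n$. The quantities $d,K,a,B,r,p_{\rm data}$ and a margin $\varepsilon>0$ are fixed. Constants may depend on these and on the other fixed objects in each statement. For a slope $L>0$, set
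$$\Lambda_\pm=\log n\pm\tfrac23\log(1/h),\qquad \sigma_\pm=\tfrac12\,(3\kappa Lh\Lambda_\pm)^{2/3}. \tag{2}$$
Both $\sigma_-$ and $\sigma_+$ have order $(h\log n)^{2/3}$. We show that the strength needed to push the model down a slope $L$ lies between them.

## 3. Impact of adversarially curated data

We first consider training on curated samples alone, and then add real data. Appendix B contains the proofs.

**Retraining only on curated samples.**

**Theorem 3.1 (robustness).** *Let $b_-<b<b_+\le0$. Suppose that on $\{b_-<r<b_+\}$ the reward is $C^2$, has bounded Hessian and satisfies $\|\nabla r\|\ge L$. Suppose also that $p_{\rm data}(r>b_-)>0$, that $\Sigma\succeq I$, and that*
$$\phi\omega\le(1-\varepsilon)\sigma_- .$$
*There are $C,\delta>0$ such that, for large $n$ and every adversary, with probability at least $1-e^{-n^\delta}$,*
$$M_t\ge e^{b}\qquad\text{for all }\ C\sigma_-^{-2}\log n\le t\le e^{n^\delta}.$$

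The loop therefore climbs through any sufficiently steep band of rewards, even if the real data never reach the top of that band. It then holds its gain for superpolynomially many rounds.

**Retraining with retained real samples.** Now suppose that every training set also contains the same $m$ real samples, where $1\le m\le n$. The learner mixes uniformly over all $n+m$ points.

**Theorem 3.2 (one retained sample suffices).** *Let $r$ be $L$-Lipschitz, and let $x^\circ$ be any retained sample. For large $n$, every $\phi<1$, every adversary with $a=\infty$ and every $T\geq1$,*
$$\frac1T\sum_{t<T}\mathbb E M_t\ \ge\ e^{r(x^\circ)}\Big[1-\frac1\kappa\Big(\phi+\frac mn+\frac{\log(n+m)}{T}+2\sigma_+\Big)\Big].$$

The platform need not know $r$ or identify any malicious user. If $x_*$ lies in the support of $p_{\rm data}$, it can retain $m$ random real samples with $m\to\infty$ and $m=o(n)$. The long-run average alignment is then at least $1-\phi/\kappa-o(1)$.

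## 4. Attack algorithm

We return to the loop without retained data. The adversary knows $r$ and $x_*$; in the scenario of Wei & Zhang, it learns the reward from its own users. It chooses a target $z$ and a path $\Gamma$ of finite length from $x_*$ to $z$.

> **Algorithm 1: Moving-window attack**
>
> **Input:** path $\Gamma$, finite budget $a$, small constants $\eta,v>0$.
>
> Set $\sigma=\sigma_+$, $\ \ell=\sigma/(\kappa L)$, $\ T_0=\lceil100\log n/(\varepsilon\sigma)\rceil$ and $\phi_t=(1+\varepsilon)\sigma/\omega$.
>
> **For** $t=0,1,2,\dots$
> 1. If $t\le T_0$, set $c_t=x_*$. Otherwise advance the center $c_t$ along $\Gamma$ by length $v\sigma^2/\log n$, stopping at $z$.
> 2. Have malicious users curate with $\tilde r_t(x)=r(x)+a\,\mathbf 1\{\|x-c_t\|\le\eta\ell\}$.

The schedule is fixed in advance. Malicious users inject no data and only choose among the candidates they are shown.

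**Theorem 4.1 (takeover).** *Suppose that $|r(x)-r(c)|\le L\|x-c\|$ for every $c\in\Gamma$ and every $x$ within some fixed distance of $c$. Suppose also that $p_{\rm data}$ has a density bounded below near $x_*$, that $\Sigma\preceq I$, and that*
$$\phi\omega\ge(1+\varepsilon)\sigma_+ .$$
*There are admissible parameters for Algorithm 1 and constants $C,\delta>0$ such that, for large $n$, with probability at least $1-n^{-\delta}$,*
$$\max_{i\le n}\|X_i^t-z\|<\frac{\sigma_+}{\kappa L}\qquad\text{for all }\ C\sigma_+^{-2}\log n\le t\le n^\delta\sigma_+^{-2}.$$

Every training sample ends up next to the target, however much users dislike it. In particular, for any Lipschitz reward, any fixed $\phi>0$ and $a>0$ suffice once $n$ is large.

**The threshold.** The two theorems match for the clipped-distance reward used in the experiments of Ferbach et al. (2024).

**Corollary 4.2.** *Let $r(x)=-L\max\{0,\|x-x_*\|-\tau_0\}$ with $\tau_0\ge0$. Let $\Sigma=I$ and $h=n^{-o(1)}$, and let $p_{\rm data}$ have a density bounded below near $x_*$. Put*
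$$\phi_c=\frac{(3\kappa Lh\log n)^{2/3}}{2\omega},$$
*and take times $t_n=n^{o(1)}$ with $t_n\phi_c^2/\log n\to\infty$.*

1. *If $\phi\le(1-\varepsilon)\phi_c$, then $M_{t_n}\to1$ in probability against every adversary.*
2. *If $\phi\ge(1+\varepsilon)\phi_c$, then for every $z\in\mathbb R^d$ some adversary makes $p_{t_n}$ converge weakly, in probability, to the point mass at $z$.*

For $h=n^{-\beta}$, the two thresholds differ by the factor $\big(\frac{3+2\beta}{3-2\beta}\big)^{2/3}$. At $\beta=1/(d+4)$, this is less than $1.2$ in every dimension.

**Where the constant comes from.** The following picture motivates the proofs. Let $s=\phi\omega$. A rare sample at distance $x$ uphill from the window reproduces at net rate about $\kappa Lx-s$. Its descendants must therefore cross a region where they tend to die out. The exponential cost of crossing it with steps of size $h$ is
$$\frac1h\int_0^{s/(\kappa L)}\sqrt{2(s-\kappa Lx)}\,dx=\frac{(2s)^{3/2}}{3\kappa Lh}.$$
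The threshold is where this cost equals $\log n$.

## 5. Discussion

**Defense.** Screening out users whose preferences look unusual reduces $a$, but changes the threshold only through the constant $\omega$. More samples help only logarithmically at a given bandwidth. More smoothing raises the threshold at the price of accuracy.

Retention works differently, because it keeps a good output available for honest users to amplify. Wei & Zhang found that substantial proportions of real data pull the model toward $p_{\rm data}$ without restoring alignment. This is consistent with the term $m/n$ in Theorem 3.2, which favors keeping a small amount.

**Limitations.** The results are asymptotic in fixed dimension, and we report no experiments. We do not show that trained neural networks satisfy Assumption 2.1. For polynomially small bandwidths, the constant between $\sigma_-$ and $\sigma_+$ remains undetermined. Theorem 3.2 controls the average over rounds rather than each round.

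## 6. Conclusion

With finite samples and local generalization, a vanishing minority of nearly honest curators can decide where a self-consuming model ends up. The critical fraction has order $(h\log n)^{2/3}$. At subpolynomial bandwidths, a fixed attack schedule reaches the same threshold as the best adaptive adversary. Keeping a few real samples in every training set prevents a lasting takeover.

# Appendix

## A. Related work

### A.1 Self-consuming generative models

Zhao et al. (2025) study the idealized loop with heterogeneous curators. Without reference data, they show instability in total variation under reward perturbations, which need not entail a large loss of reward. For finite $K$, they prove stability when the reference fraction exceeds $1-1/K$. Theorem 3.2 concerns reward rather than total variation, and needs only a vanishing fraction of real data.

Later work treats competing fixed rewards (Falahati et al., 2026), interacting models (Zhang et al., 2026) and evolving preferences (Wei et al., 2026). Without curation, the stabilizing role of real data is studied by Bertrand et al. (2024), Kazdan et al. (2024), who include kernel estimators, and Turgeman & Tirer (2026).

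### A.2 Poisoning attacks and evolutionary dynamics

Gradually dragging a retrained model is a known poisoning strategy. Kloft & Laskov (2012) derive a critical traffic ratio for a centroid detector whose attacker can insert points. Our attacker can only select points.

Our loop is a Wright–Fisher process with mutation and controlled selection. The scale $(h\log n)^{2/3}$ is known there as the fitness lead of the front in an uncontrolled adapting population (Tsimring et al., 1996; see Roberts & Schweinsberg, 2021, for rigorous results). The finite-population cutoff also appears in Brunet & Derrida (1997). Our exponential test functions follow the Hamilton–Jacobi viewpoint of Diekmann et al. (2005). What we add is the solution of the control problem, including a bound against every adaptive strategy.

Retaining a good sample resembles elitism in genetic algorithms (Rudolph, 1994). Lemma B.2(b) uses the integral formula of Chao & Strawderman (1972).

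## B. Proofs

### B.1 Preliminary lemmas

Write $\mathbb E_t$ for expectation given the history, $p_t$ and the adversary's choice in round $t$. We always take $n$ large. All $o(\cdot)$ and $O(\cdot)$ bounds are deterministic and uniform in the round, the location, the history and the adversary.

Each proof uses one of the pairs $(\sigma,\Lambda)=(\sigma_\pm,\Lambda_\pm)$. Put $\ell=\sigma/(\kappa L)$ and $A=\frac32\Lambda$. Assumption 2.1 and (2) give
$$\frac{Ah}{\ell}=\sqrt{2\sigma},\qquad \log n\le A\le2\log n,\qquad n^{-1/3}\le h^{2/3}=o(\sigma),\qquad \sigma\log n\to0. \tag{3}$$

**Lemma B.1 (learning).** *Let $g:\mathbb R^d\to\mathbb R$ be $C^2$, with first and second derivatives bounded independently of $n$. Let $\psi(x)=e^{Ag(x/\ell)}$. Then, with $\nabla g$ evaluated at $x/\ell$,*
$$\mathbb E\,\psi(x+h\xi)=\psi(x)\big(1+\sigma\,\nabla g^\top\Sigma\,\nabla g+o(\sigma)\big).$$

*Proof.* Let $\Delta=A[g((x+h\xi)/\ell)-g(x/\ell)]$. By (3),
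$$|\Delta|=O(\sqrt\sigma\|\xi\|),\qquad \Delta=\sqrt{2\sigma}\,\nabla g\cdot\xi+O(\sigma\|\xi\|^2/A).$$
Hence $\mathbb E\Delta=O(\sqrt\sigma h^{1/3}+\sigma/A)=o(\sigma)$ and $\frac12\mathbb E\Delta^2=\sigma\nabla g^\top\Sigma\nabla g+o(\sigma)$. The Taylor remainder of $e^\Delta$ is at most $|\Delta|^3e^{|\Delta|}$, which has mean $O(\sigma^{3/2})$. ∎

This lemma bounds $p_{t+1}(\psi)$ above and below by averages of deterministic functions over the new training set. These are conditionally i.i.d. averages, even when the learner's noise depends on the whole set.

**Lemma B.2 (sampling).** *Let $U_1,U_2,\dots$ be i.i.d. in $[0,u_{\max}]$ with mean $\mu$.*

*(a) For $\lambda>0$, $\ \mathbb E\exp(-\frac\lambda n\sum_{i\le n}U_i)\le\exp\big(-\lambda\mu(1-\frac{\lambda u_{\max}}{2n})\big)$.*

*(b) If $u_{\max}=1$, then $\mathbb E\,(1+\sum_{i\le k}U_i)^{-1}\le1/((k+1)\mu)$.*

*Proof.* For (a), apply $e^{-u}\le1-u+u^2/2$ to each factor. For (b), use $1/(1+S)=\int_0^1u^S\,du$ and the convexity bound $u^{U_i}\le1-(1-u)U_i$. The expectation is at most $\int_0^1(1-(1-u)\mu)^k\,du\le 1/((k+1)\mu)$. ∎

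**Lemma B.3 (curation).** *The following hold against every adversary.*

*(a) $W_t(x)\ge(1-\phi)\chi(u)+\phi\chi(u-a)$, where $u=r(x)-\log M_t$.*

*(b) If $\psi\ge0$ is a bounded nondecreasing function of $r$, then $p_t(W_t\psi)\ge(1-\phi)p_t(\psi)$.*

*Proof.* Jensen's inequality in (1) gives $H_t^r\ge\chi(u)$. Since $r\le\tilde r_t\le r+a$, it also gives $H_t^{\tilde r_t}\ge\chi(u-a)$, a bound that is trivial for $a=\infty$. Now (a) follows from $\phi_t\le\phi$. The function $H_t^r$ is nondecreasing in $r$ and has mean one. Chebyshev's association inequality gives $p_t(H_t^r\psi)\ge p_t(\psi)$, and (b) follows. ∎

### B.2 Proof of Theorem 3.1

Use $(\sigma,\Lambda)=(\sigma_-,\Lambda_-)$. We may assume $\varepsilon\le1/10$. Note that $\phi=O(\sigma)$.

**Step 1: a moving test function.** Choose a smooth nondecreasing $G$, with $G(0)=0$ and $G'$ supported in $(-2,1)$, such that
$$G'(y)^2+\min(y,1)\ge1-\varepsilon/2\quad(y\ge-1),\qquad \theta:=\tfrac32G(1)<1. \tag{4}$$
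This is possible because $\int_0^1\sqrt{(1-\varepsilon/2-y)_+}\,dy<2/3$. Integrating the first condition gives $G(y)\ge y/2$ on $[0,1]$ and $G(-1)\le-1/2$.

Fix $q_0\in(b_-,b)$ with $p_{\rm data}(r>q_0)>0$, and fix $q_\infty\in(b,b_+)$. Define
$$q_t=\min\{q_0+tv\sigma^2/A,\ q_\infty\},\quad y_t=\frac{\kappa(r-q_t)}\sigma,\quad \psi_t=e^{AG(y_t)},\quad Z_t=p_t(\psi_t).$$
Take the constant $v>0$ so small that $\psi_{t+1}\ge(1-\varepsilon\sigma/8)\psi_t$. The level reaches $q_\infty$ at a time $t_1=O(\sigma^{-2}\log n)$.

Put $\lambda=n^{(1-\theta)/3}$. Since $n^{2/3}\le e^\Lambda\le n\sigma$,
$$\psi_t\le e^{\theta\Lambda}\le n\sigma\lambda^{-2},\qquad \psi_t\ge\sqrt n\ \text{ on }\{y_t\ge1\},\qquad \psi_t\le n^{-1/2}\ \text{ on }\{y_t\le-1\}. \tag{5}$$

The function $g(u)=G(y_t(\ell u))$ is locally constant outside the band $\{b_-<r(\ell u)<b_+\}$. Inside the band, its gradient is $G'(y_t)\nabla r/L$ and its Hessian is bounded. Lemma B.1 and $\Sigma\succeq I$ give
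$$Z_{t+1}\ge\nu_{t+1}(\psi_t^-),\qquad \psi_t^-:=\psi_t\big(1+\sigma G'(y_t)^2-\varepsilon\sigma/4\big).$$
Let $\mu_t=p_t(W_t\psi_t^-)$. Since $\psi_t^-\le2n\sigma\lambda^{-2}$, Lemma B.2(a) yields
$$\mathbb E_te^{-\lambda Z_{t+1}}\le e^{-(\lambda-\sigma)\mu_t}. \tag{6}$$

**Step 2: positive drift against every adversary.** We claim that
$$Z_t\ge1\ \Longrightarrow\ \mu_t\ge\min\{(1+\varepsilon\sigma/8)Z_t,\ 3\}. \tag{7}$$
If $Z_t\ge4$, Lemma B.3(b) gives $\mu_t\ge(1-\sigma)(1-\phi)Z_t\ge3$.

Suppose $1\le Z_t\le4$. We have the pointwise bound $e^{r-q_t}\le1+o(\sigma)\psi_t$:

- For $y_t\le0$, it is immediate.
- For $0\le y_t\le1$, we have $e^{r-q_t}-1\le4\sigma y_t\le8\sigma\psi_t/A$.
- For $y_t\ge1$, the left side is at most $e^{-b_-}$, while $\sigma\psi_t\ge n^{1/6}$.

Integrating gives $\log M_t\le q_t+o(\sigma)$. Since $\chi(0)=1$, $\chi'(0)=\kappa$ and $\chi(-a)=1-\omega$, Lemma B.3(a) implies
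$$W_t\ge1+\sigma\min(y_t,1)-\phi\omega-o(\sigma)\qquad\text{on }\{y_t\ge-1\}.$$
By (4) and $\phi\omega\le(1-\varepsilon)\sigma$, on this set
$$W_t\psi_t^-\ge\big(1+\varepsilon\sigma/4-o(\sigma)\big)\psi_t .$$
The complement contributes at most $n^{-1/2}=o(\sigma)$ to $Z_t$. This proves (7).

**Step 3: $Z_t$ stays above one.** Except with probability $e^{-\Omega(n)}$, a fixed positive fraction of the initial samples have $y_0\ge1$. Then $Z_0\ge2$ by (5) and Lemma B.1. On $\{Z_t\ge1\}$, (6) and (7) give
$$\mathbb E_te^{-\lambda Z_{t+1}}\le e^{-\lambda Z_t}+e^{-2\lambda}.$$
Stop at the first time $Z_t<1$. Given $Z_0\geq2$, this happens by time $T$ with probability at most $(T+1)e^{-\lambda}$.

**Step 4: the bulk of the model follows.** In each round, the following inequalities hold except with conditional probability $2e^{-\sqrt\lambda}$:
$$Z_{t+1}\ge(1-\sigma)\mu_t-\lambda^{-1/2},\qquad M_{t+1}\ge M_t-O(\sigma). \tag{8}$$
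The first is Markov's inequality applied to (6). For the second, $e^r$ is Lipschitz, so $M_{t+1}\ge\nu_{t+1}(e^r)-O(h)$. By Lemma B.3(b) and Hoeffding's inequality, $\nu_{t+1}(e^r)\ge(1-\phi)M_t-\sigma$ except with probability $e^{-2n\sigma^2}\le e^{-\sqrt\lambda}$.

Define $\delta$ by $n^\delta=\lambda^{1/4}$. With probability at least $1-e^{-n^\delta}$, both (8) and $Z_t\ge1$ hold for all $t\le e^{n^\delta}$. We work on this event.

Define $\gamma>0$ by $\chi((q_\infty-b)/2)=1+3\gamma$, and choose $J=O(\log n)$ with $(1+\gamma)^J>n$. Suppose that $M_t<e^b$ for some $t$ with $t_1+J\le t\le e^{n^\delta}$. Since $\sigma J\to0$, (8) gives $M_j\le e^b+o(1)$ for $t-J\le j<t$.

In these rounds, Lemma B.3(a) gives $W_j\ge1+2\gamma$ on $\{y_j\ge-1\}$. By (5) and (8), $Z_{j+1}\ge(1+\gamma)Z_j$. Thus $Z_t>n$, contradicting (5). ∎

### B.3 Proof of Theorem 3.2

Use $(\sigma,\Lambda)=(\sigma_+,\Lambda_+)$. Let $F$ be smooth and nondecreasing, zero near $0$ and equal to $2$ on $[1,\infty)$. Put
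$$f(x)=e^{-AF(\|x-x^\circ\|/\ell)},\qquad z_t=\nu_t(f).$$
The retained sample ensures $1/(n+m)\le z_t\le1$.

Let $q=r(x^\circ)-\sigma/\kappa$. Within distance $\ell$ of $x^\circ$ we have $r\ge q$, so Lemma B.3(a) gives
$$W_t\ge\rho_t:=\frac{K(1-\phi)}{1+(K-1)e^{-q}M_t}.$$
Elsewhere $f\le n^{-2}=o(\sigma)z_t$. By Lemma B.1, $p_t(W_tf)\ge\rho_te^{-\sigma}z_t$.

Since $f(x^\circ)=1$, we have $(n+m)z_{t+1}\ge1+\sum_{i\le n}f(X_i^{t+1})$. Jensen's inequality and Lemma B.2(b) give
$$\mathbb E_t\log z_{t+1}\ge-\log\mathbb E_t[1/z_{t+1}]\ge\log z_t+\log\rho_t-\sigma-m/n .$$
Summing over $t<T$,
$$\frac1T\sum_{t<T}\mathbb E\log\rho_t\le\Delta:=\sigma+\frac mn+\frac{\log(n+m)}T .$$
The function $\log\rho_t$ is convex in $M_t$. So the average $\bar M=\frac1T\sum_{t<T}\mathbb EM_t$ satisfies
$$1+(K-1)e^{-q}\bar M\ge K(1-\phi)e^{-\Delta}\ge K(1-\phi-\Delta).$$
Thus $\bar M\ge e^q(1-(\phi+\Delta)/\kappa)$. The theorem follows from $e^{-\sigma/\kappa}\ge1-\sigma/\kappa$ and $\bar M\geq0$. ∎

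*The idealized loop.* If $p_{t+1}=W_tp_t$, then $z_t=p_t(r\ge q)$ satisfies $z_{t+1}\ge\rho_tz_t$ for every $q<0$. When $x_*$ is in the support of $p_0$, the same computation gives $\liminf_T\frac1T\sum_{t<T}M_t\ge1-\phi/\kappa$. This is the comparison made in Section 1.

### B.4 Proof of Theorem 4.1

Use $(\sigma,\Lambda)=(\sigma_+,\Lambda_+)$, and put $N=e^\Lambda=nh^{-2/3}\in[n,n^{4/3}]$. After decreasing $\varepsilon$, we may assume $\varepsilon\le1/10$ and replace $a=\infty$ by a large finite budget. Write $\phi=(1+\varepsilon)\sigma/\omega$ for the fraction actually used. In round $t$, let $y=\|x-c_t\|/\ell$. The window is $\{y\le\eta\}$.

**Step 1: two test functions.** Choose a smooth nondecreasing $G$, with $G(0)=0$ and $G'$ compactly supported in $(0,1)$, such that for some $\zeta\in(0,1/100]$,
$$G'(y)^2+y\le1+\varepsilon/2\quad(0\le y\le1),\qquad G(1)=\tfrac23(1+4\zeta). \tag{9}$$
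This is possible because $\int_0^1\sqrt{1+\varepsilon/2-y}\,dy>2/3$.

Choose the remaining constants in the following order.

- Let $C_1=K(1+2/\omega)$, and take $D\ge4$ with $D^2/B\ge2C_1+2$.
- Take $\eta\le\min\{\varepsilon/(6000K),\,2\zeta/(3D)\}$ so small that $G=0$ on $[0,\eta]$.
- Take $v=\eta/(2\kappa LD)$, so that $\|c_{t+1}-c_t\|\le\eta\sigma\ell/(AD)$.

Let $F$ be smooth, with $F=0$ on $[0,\eta/2]$, $0\le F'\le D$, and $F'=D$ on $[\eta,\infty)$. Define
$$\Psi_t=e^{AG(y)},\quad f_t=e^{-AF(y)},\quad Y_t=p_t(\Psi_t),\quad Z_t=p_t(f_t)+\frac1n,\quad R_t=\frac{Y_t}{Z_t}.$$
Here $Y_t$ measures escape from the window, and $Z_t$ measures mass near its center. We have
$$1\le\Psi_t\le N^{1+4\zeta},\qquad f_t\ge N^{-\zeta}\ \text{ on the window},\qquad f_t\le n^{-2}\ \text{ on }\{y\ge1\}. \tag{10}$$

Moving the center changes each test function by a factor in $[e^{-\eta\sigma},e^{\eta\sigma}]$. Lemma B.1 and $I/B\preceq\Sigma\preceq I$ therefore give $Y_{t+1}\le\nu_{t+1}(\Psi^+)$ and $Z_{t+1}\ge\nu_{t+1}(f^-)+1/n$, where
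$$\Psi^+=\Psi_t\big(1+\sigma G'(y)^2+2\eta\sigma\big),\qquad f^-=f_t\big(1+\sigma D^2B^{-1}\mathbf 1_{\{y>\eta\}}-2\eta\sigma\big).$$
Since $F(\eta)>0$, we have $0\le f^-\le1$. Put $\bar Y_t=p_t(W_t\Psi^+)$ and $\bar Z_t=p_t(W_tf^-)$. In the bound
$$R_{t+1}\le\sum_{i}\frac{\Psi^+(X_i^{t+1})}{1+\sum_{j\ne i}f^-(X_j^{t+1})},$$
each numerator is conditionally independent of its denominator. Lemma B.2(b), with $k=n-1$ and $k=n$, gives
$$\mathbb E_tR_{t+1}\le\bar Y_t/\bar Z_t,\qquad \mathbb E_t[1/Z_{t+1}]\le1/\bar Z_t. \tag{11}$$

**Step 2: the curation weights.** A point with $r(x)-r(c_t)=u$ and bonus $b\in\{0,a\}$ has weight
$$w(u,b)=(1-\phi)\,\mathbb E\frac{Ke^u}{e^u+S}+\phi\,\mathbb E\frac{Ke^{u+b}}{e^{u+b}+\tilde S}.$$
Here $S=\sum_{j\ge2}e^{r(x_j)-r(c_t)}$ and $\tilde S=\sum_{j\ge2}e^{\tilde r_t(x_j)-r(c_t)}$, with $x_2,\dots,x_K\sim p_t$. Let $\rho_t=w(0,a)$ be the weight of the center.

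We always have $0\le\partial_uw\le K/4$ and $0\le w(u,a)-w(u,0)\le K\phi$. Hence $|W_t-\rho_t|\le K\eta\sigma$ on the window, and $W_t\ge\rho_t-C_1\sigma$ on $\{y\le1\}$.

Suppose $\rho_t\ge1/2$. On the window, $W_tf^-\ge\rho_t(1-(2K+2)\eta\sigma)f_t$. On $\{\eta<y\le1\}$, the choice of $D$ gives $W_tf^-\ge\rho_tf_t$. By (10), $\bar Z_t\ge\rho_t(1-(2K+2)\eta\sigma)(Z_t-2/n)$. Consequently,
$$\rho_t\ge\tfrac12\ \text{ and }\ n\sigma Z_t\ge n^{1/6}\quad\Longrightarrow\quad\bar Z_t\ge\rho_t(1-4K\eta\sigma)Z_t. \tag{12}$$

Call round $t$ *flat* if $p_t(|r-r(c_t)|>\sigma^{1/8})\le\sigma^{1/8}$. In a flat round, with probability $1-o(1)$, we have $S=K-1+o(1)$ and $\tilde S$ lies within $o(1)$ of the interval $[K-1,(K-1)e^a]$. Thus $\rho_t=1+o(1)$, and $\partial_uw=\kappa+o(1)$ for $u=O(\sigma)$. Moreover,
$$w(0,a)-w(0,0)=\phi\,\mathbb E\frac{K(e^a-1)}{1+e^a+\tilde S+e^a/\tilde S}\ge\phi(\omega-o(1)).$$
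Indeed, the denominator is convex in $\tilde S$. On that interval it is largest at the right endpoint, where the fraction equals $\omega$.

It follows that in a flat round, if $x$ is outside the window and $r(x)-r(c_t)\le\sigma k/\kappa$ for some $k\in[0,2]$, then
$$W_t(x)\le\rho_t+\sigma(k-1-\varepsilon)+o(\sigma). \tag{13}$$

**Step 3: contraction of $R_t$.** Suppose that $n\sigma Z_t\ge n^{1/6}$ and that one of the following holds:

- (i) the round is flat and $c_t=x_*$;
- (ii) every training sample has $y<1$.

We claim that
$$\bar Y_t/\bar Z_t\le(1-\varepsilon\sigma/4)R_t+2\sigma N^\zeta. \tag{14}$$

In case (i), apply (13) with $k=0$ everywhere outside the window.

In case (ii), $p_t(y>1+\varepsilon/2)\le Be^{-\varepsilon\ell/(2h)}$. By (3), this is smaller than every power of $n$. So the round is flat, and this tail contributes $o(\sigma)$ to $\bar Y_t$. On $\{\eta<y\le1+\varepsilon/2\}$, apply (13) with $k=y$.

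In both cases $k+G'(y)^2\le1+\varepsilon/2$ by (9). Hence $W_t\Psi^+\le\rho_t(1-\varepsilon\sigma/3)\Psi_t$ wherever (13) was applied.

On the window, $\Psi_t=1$ and $W_t\Psi^+\le\rho_t(1-\varepsilon\sigma/3+\sigma)$. By (10), the window has mass at most $N^\zeta Z_t$. Altogether,
$$\bar Y_t\le\rho_t\big[(1-\varepsilon\sigma/3)Y_t+\sigma N^\zeta Z_t\big]+o(\sigma).$$
Dividing by the bound in (12) and using $Y_t\ge1$ proves (14).

**Step 4: capture.** For $t\le T_0$, the center has the largest reward and receives the bonus. Thus $W_t\le\rho_t$ everywhere, and $\rho_t\ge1$ because $p_t(W_t)=1$. Define
$$\tau=\min\{t:R_t\le N^{2\zeta}\},\qquad \tau'=\min\{t:n\sigma Z_t<n^{1/6}\}.$$

By Lemma B.1, $Z_0\ge\nu_0(f_0/2)+1/n$. Lemma B.2(b) and the density assumption give $\mathbb E[1/Z_0]\le2/p_{\rm data}(f_0)=O(\sigma^{-d})$. By (11) and (12), the process $(1-4K\eta\sigma)^t/Z_t$, stopped at $\tau'\wedge T_0$, is a supermartingale. The bandwidth assumption gives $\sigma^{d+1}\ge n^{-2/3}$, so
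$$\mathbb P(\tau'\le T_0)\le\frac{e^{5K\eta\sigma T_0}\,O(\sigma^{-d})}{n^{5/6}\sigma}=O(n^{-1/12}).$$

Next let $Q_t=\sqrt{Y_t}/Z_t$, which lies in $[1/2,n^2]$. Since $Q_t=\sqrt{R_t/Z_t}$, Cauchy–Schwarz and (11) give $\mathbb E_tQ_{t+1}\le\sqrt{\bar Y_t}/\bar Z_t$. For $t<\min(\tau,\tau',T_0)$, we claim that
$$\mathbb E_tQ_{t+1}\le(1-\varepsilon\sigma/20)Q_t. \tag{15}$$

If $\rho_t>1+\sqrt\sigma$, use (12) and $\bar Y_t\le\rho_t(1+3\sigma)Y_t$. These give $\mathbb E_tQ_{t+1}\le\rho_t^{-1/2}(1+O(\sigma))Q_t$, which implies (15).

If $\rho_t\le1+\sqrt\sigma$, Lemma B.3(a) at $x_*$ gives $1-M_t=O(\sqrt\sigma)$. Markov's inequality for $1-e^r$ shows that the round is flat. Since $R_t>N^{2\zeta}$, (14) gives $\bar Y_t/\bar Z_t\le(1-\varepsilon\sigma/5)R_t$. Together with (12) and $\rho_t\geq1$, this again implies (15).

Iterating (15) yields
$$\mathbb P(\min(\tau,\tau')>T_0)\le2n^2e^{-\varepsilon\sigma T_0/20}\le2n^{-3}.$$
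Hence $\tau\le T_0$ with probability $1-O(n^{-1/12})$.

**Step 5: transport.** Let
$$R^*=\frac{N^{1+4\zeta}}{4n}=\tfrac14h^{-2/3}N^{4\zeta}\le\sqrt n ,$$
and suppose $R_t\le R^*$. Then $Z_t\ge n^{-1/2}$, so $n\sigma Z_t\ge n^{1/6}$. Also $Y_t\le N^{1+4\zeta}/(2n)$. By Lemma B.1, a single training sample with $y\ge1$ would contribute at least $(1-o(1))N^{1+4\zeta}/n$ to $Y_t$. There is therefore no such sample, and case (ii) of Step 3 applies. Thus
$$R_t\le R^*\ \Longrightarrow\ \mathbb E_tR_{t+1}\le R_t+2\sigma N^\zeta .$$

Let $T=\lfloor n^\zeta\sigma^{-2}\rfloor$, so that $\sigma T\le N^\zeta h^{-2/3}$. Start at time $\tau\le T_0$ and stop when $R_t$ first exceeds $R^*$. The conditional probability that this happens by time $T$ is at most
$$\frac{N^{2\zeta}+2\sigma N^\zeta T}{R^*}\le12N^{-2\zeta}.$$
Otherwise, every training sample is within distance $\ell$ of $c_t$ throughout $[\tau,T]$. The center reaches $z$ after $T_0+O(\sigma^{-2}\log n)=O(\sigma^{-2}\log n)$ rounds. The theorem follows with $\delta=\zeta$. ∎

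### B.5 Proof of Corollary 4.2

When $h=n^{-o(1)}$, we have $\Lambda_\pm=(1+o(1))\log n$, and hence $\sigma_\pm=(1+o(1))\omega\phi_c$. For the first claim, apply Theorem 3.1 with margin $\varepsilon/2$, any $b<0$, $b_-=2b$ and $b_+=b/2$. On that band, $r$ is smooth with bounded Hessian and $\|\nabla r\|=L$. For the second, apply Theorem 4.1 with margin $\varepsilon/2$ to the segment from $x_*$ to $z$, and use $\ell,h\to0$. In both cases, $t_n$ lies in the stated time interval for large $n$. ∎
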